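# Differential Entropy Estimation with Dimension-Free Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pichler et al. (2022) prove a confidence bound for kernel-based estimation of the differential entropy (DE) of an $L$-Lipschitz density on $[0,1]^d$. A faster rate follows from Han et al. (2020), but its constants depend on $d$ in an unspecified way, and they enter the required sample size with exponent $d+1$. We introduce SPOON, an estimator whose error from $n$ samples is, for $d\ge2$, at most $C\,(L^d/(n\log n))^{1/(d+1)}$ with probability at least $1-2\exp(-n^{1/10})$. The constant $C$ is absolute. The bound holds on a Sobolev class containing the Lipschitz class. It is optimal there up to an absolute constant, and on the Lipschitz class up to a squared logarithm. We also determine, up to absolute constants, the smallest worst-case bias of held-out plug-in estimators and of Parzen–Rosenblatt estimators. The latter need $d^{d/2}e^{O(d)}$ times as many samples, even with the best kernel and bandwidth.

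## 1 Introduction

Information measures appear in many training objectives, where they are estimated from samples of a representation with dozens or hundreds of coordinates. A guarantee for this setting should meet three requirements. It should hold with high confidence for finite samples, even if the density vanishes somewhere **(R1)**. It should have the right dependence on the sample size **(R2)** and on the dimension **(R3)**.

The last requirement matters because the error for Lipschitz densities decays roughly like $n^{-1/(d+1)}$. A factor $\sqrt d$ in the error therefore costs about $d^{d/2}$ in the sample size.

Pichler et al. (2022) accompany their estimator KNIFE with a bound of type (R1) for the Parzen–Rosenblatt estimator, and leave its improvement open. In this paper, we introduce an estimator based on a **S**igned **P**rojection and p**O**iss**ON** deconvolution (SPOON), and analyze it uniformly in the sample size, the Lipschitz constant and the dimension.

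### 1.1 Contributions

Let $\rho=(L^d/(n\log n))^{1/(d+1)}$.

1. We prove a confidence bound of order $\rho$ whose constants do not depend on $d$ (Theorem 1). It requires only a mean-square bound on the gradient.
2. We prove a matching lower bound, again with absolute constants (Theorem 2). This determines the minimax error on the Sobolev class jointly in $(n,d,L)$ for $d\ge2$.
3. On the Lipschitz class, we show that the best plug-in estimator fitted on $M$ samples has bias of order $(L^d/M)^{1/(d+1)}$. The best Parzen–Rosenblatt estimator is worse by a factor of exact order $\sqrt d$ (Theorem 3).

### 1.2 Existing Methods and Related Work

**Confidence bounds for DE.** Kernel plug-in estimation of DE goes back to Ahmad & Lin (1976). Explicit bounds for Lipschitz densities were given by Pichler et al. (2020) for histograms and by Pichler et al. (2022) for kernels.

**Minimax rates.** The closest work is Han et al. (2020). For fixed $d$, they obtain the rate $(n\log n)^{-s/(s+d)}L^{d/(s+d)}+n^{-1/2}\log L$ for smoothness $s\le2$ measured in $L^p$, $2\le p<\infty$. Nearest neighbor estimators come within logarithmic factors on Hölder balls (Jiao et al., 2018). We follow the plan of Han et al. in two respects: the estimator targets the entropy of a smoothed density, and the lower bound uses bumps with moment-matched heights. We replace their nonnegative kernel and their grid of bumps by constructions suited to high dimension. The gain from $n$ to $n\log n$ originates in discrete entropy estimation (Valiant & Valiant, 2011; Jiao et al., 2015; Wu & Yang, 2016). We obtain it with a deconvolution kernel (Stefanski & Carroll, 1990), in the spirit of Lepski et al. (1999).

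**Growing dimension.** Dependence on $d$ has been studied for $L^p$ density estimation (McDonald, 2017), Sobolev approximation (Kühn et al., 2016) and Lipschitz regression (Bizeul & Klartag, 2025). Low-degree projection, as in our Lemma 4, is standard in the last two areas. Our Lemma 8 is a deterministic form of the ball carving used for metric partitions (Charikar et al., 1998; Lee & Naor, 2005).

## 2 SPOON

### 2.1 Limitations of Existing Error Bounds

Let $\mathcal X=[0,1]^d$ and $h(p)=-\int p\log p$. As in Pichler et al. (2022), $\mathcal P_L$ is the set of densities supported on $\mathcal X$ that are $L$-Lipschitz on $\mathbb R^d$ for the $\ell_1$ norm. It is contained in
$$\mathcal W_L:=\Big\{p\in H^1(\mathbb R^d):\ p\text{ is a density supported on }\mathcal X,\ \int|\nabla p|^2\le dL^2\Big\}.$$
We write $|\cdot|$ for Euclidean norm or volume, and $\|\cdot\|_2$ for the norm of $L^2(\mathcal X)$. Unless stated otherwise, $c,C>0$ and the constants in $\asymp$ are **absolute**.

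A held-out plug-in estimator fits a density $\hat p$ on samples $X_1',\dots,X_M'$ and returns $-\frac1N\sum_{i=1}^N\log\hat p(X_i)$ on $N$ independent samples. Its bias is
$$\operatorname{Bias}(\hat p;p)=\mathbb E\,\mathrm D_{\rm KL}(p\|\hat p).$$
We call $\hat p$ a Parzen–Rosenblatt estimator if
$$\hat p(x)=\alpha\mathbf 1_{\mathcal X}(x)+\frac{1-\alpha}{M}\sum_{i=1}^M\kappa(x-X_i'),\tag{1}$$
where $\alpha\in[0,1]$ and the density $\kappa$ are nonrandom. They may depend on $(M,d,L)$, and the bandwidth is absorbed in $\kappa$.

Pichler et al. (2022) treat $\alpha=0$. For bandwidth $w$, their bound is at least of order $Nw^{-d}M^{-1/2}+Nw+N^{-1/2}$. This gives the first row of the following comparison.

| Method | Samples for accuracy $\varepsilon$ on $\mathcal P_L$ |
|---|---|
| Kernel bound of Pichler et al. (2022) | at least of order $\varepsilon^{-6(d+1)}$ for fixed $d,L$ |
| Histogram bound of Pichler et al. (2020) | $(dL)^d\varepsilon^{-(d+1)}$, up to logarithms raised to the power $d$ |
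| Han et al. (2020) | $n\log n\ge C_d\,L^d\varepsilon^{-(d+1)}$, with $C_d$ unspecified |
| Best estimator (1), Theorem 3 | $(\Theta(\sqrt d\,L))^d\varepsilon^{-(d+1)}$, necessary and sufficient for bias $\varepsilon$ |
| SPOON, Theorem 1 ($d\ge2$) | $n\log n\ge(CL)^d\varepsilon^{-(d+1)}$ |

A density in $\mathcal P_L$ can fluctuate by about $\sqrt d\,Lw$ on a cube of side $w$, and local averaging pays this price. A local expansion of degree $d$ reduces the error to $Lw$ with at most $4^d$ coefficients. Such exponential factors are harmless after taking a $(d+1)$-th root. The difficulty is that the resulting kernel takes negative values.

### 2.2 SPOON Estimator

Let $X_1,\dots,X_n$ be i.i.d. with density $p$, where $n\ge3$ and $L\ge1$. Fix $\eta\in(0,1/2)$ and set
$$\rho:=\Big(\frac{L^d}{n\log n}\Big)^{\frac1{d+1}},\quad J:=\Big\lfloor\frac{L}{128\rho}\Big\rfloor,\quad\varepsilon:=\frac LJ,\quad A:=8^d,\quad\gamma:=\frac{AJ^d}{n},\quad\sigma^2:=\frac\eta2\log n .$$

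**Projection step.** Divide $\mathcal X$ into $J^d$ cubic cells, and let $u(x)=Jx-\lfloor Jx\rfloor$. Put $\phi_0=1$ and $\phi_l(t)=\sqrt2\cos(\pi lt)$ for $l\ge1$. For $j\in\mathbb N_0^d$, put $\phi_j(u)=\prod_i\phi_{j_i}(u_i)$. Define
$$K(x,y):=\sum_{j_1+\dots+j_d\le d}\phi_j(u(x))\,\phi_j(u(y))$$
if $x$ and $y$ share a cell, and $K(x,y):=0$ otherwise. Then $|K|\le\binom{2d}{d}2^d\le A$. With independent uniform variables $U_i$ on $[0,1]$, form the counts
$$N_\pm(x):=\#\{i\le n:\ \pm K(x,X_i)>AU_i\}.$$

**Deconvolution step.** Fix once and for all an even Schwartz probability density $\zeta$ on $\mathbb R$ whose characteristic function $\hat\zeta$ vanishes outside $[-1,1]$. For example, normalize the square of the Fourier transform of an even smooth bump on $[-\frac12,\frac12]$. Let
$$\Phi(t):=t\log\frac{|t|+\varepsilon}{1+|t|n^{-7}},\qquad D(z):=\frac1{2\pi}\int e^{-i\omega z}\,\hat\zeta(\omega/\sigma)\,e^{\omega^2/4}\,d\omega,$$
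$$G(y):=\Phi\big(\gamma(y_1^2-y_2^2)\big),\qquad\tilde G(y):=\int_{\mathbb R^2}G(y-z)D(z_1)D(z_2)\,dz .$$
For $i,j\in\mathbb N_0$, let $g(i,j):=\mathbb E\,\tilde G\big(\sqrt{\Gamma_i},\sqrt{\Gamma_j'}\big)$. Here $\Gamma_i$ and $\Gamma_j'$ are independent gamma variables with unit scale and shapes $i+\frac12$ and $j+\frac12$. The estimator is
$$\hat h_{\rm SPOON}:=-\mathbb E_U\int_{\mathcal X}g\big(N_+(x),N_-(x)\big)\,dx.\tag{2}$$

### 2.3 Convergence Analysis

The following theorems are proved in Appendices A, B and C, respectively.

**Theorem 1.** *There are $c,C>0$, depending only on $\eta$, with the following property. If $d\ge1$, $L\ge1$, $\rho\le c$, $p\in\mathcal W_L$ and $\delta\in(0,1)$, then with probability at least $1-\delta$,*
$$|\hat h_{\rm SPOON}-h(p)|\le C\Big(\frac{L^d}{n\log n}\Big)^{\frac1{d+1}}+n^{\eta-1/2}\sqrt{\log\frac2\delta}.\tag{3}$$

Take $\eta=1/10$ and $d\ge2$. Since $\rho\ge(n\log n)^{-1/3}$, the error is at most $C\rho$ with probability at least $1-2\exp(-n^{1/10})$.

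For the lower bounds we assume $L\ge64(d+1)$. This is the natural range up to a constant, since $\mathcal P_L$ is empty for $L<2(d+1)$.

**Theorem 2.** *Let $L\ge64(d+1)$ and $\rho\le c$. Every estimator $\tilde h$ based on $n$ samples satisfies*
$$\sup_{p\in\mathcal W_L}\mathrm P\big\{|\tilde h-h(p)|\ge c\rho\big\}\ge\frac13,\qquad\sup_{p\in\mathcal P_L}\mathrm P\Big\{|\tilde h-h(p)|\ge\frac{c\rho}{\log^2(L/\rho)}\Big\}\ge\frac13 .$$

Integrating the tail bound (3), we conclude that for all $d\ge2$, $L\ge64(d+1)$ and $\rho\le c$,
$$\inf_{\tilde h}\sup_{p\in\mathcal W_L}\big(\mathbb E|\tilde h-h(p)|^2\big)^{1/2}\asymp\Big(\frac{L^d}{n\log n}\Big)^{\frac1{d+1}}.$$

**Theorem 3.** *Let $L\ge64(d+1)$, $M\ge1$ and $r:=(L^d/M)^{1/(d+1)}$.*

*(i) If $r\le c$, then, with the infimum over all density estimators,*
$$\inf_{\hat p}\sup_{p\in\mathcal P_L}\operatorname{Bias}(\hat p;p)\asymp r .$$

*(ii) With the infimum over all estimators of the form (1),*
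$$c\min\{1,\sqrt d\,r\}\le\inf_{\kappa,\alpha}\sup_{p\in\mathcal P_L}\operatorname{Bias}(\hat p;p)\le C\sqrt d\,r .$$

*For the estimators attaining the upper bounds, the mean absolute error of the entropy estimate exceeds the bias by at most $\log(1+M)/\sqrt N$.*

The lower bound in (i) covers KNIFE evaluated on held-out data, with any number of components and any training method.

### 2.4 Conditional Differential Entropy and Mutual Information

Suppose that the joint density of $(X,Y)$ lies in $\mathcal P_L$ in dimension $d$. Its marginals are then $L$-Lipschitz as well, as noted by Pichler et al. (2020). Moreover, $\rho=L(Ln\log n)^{-1/(d+1)}$ increases with $d$. We may therefore apply Theorem 1 to $h(X)$, $h(Y)$ and $h(X,Y)$. With probability at least $1-3\delta$, this estimates $h(X|Y)$ and $\mathrm I(X;Y)$ within two and three times the right side of (3), respectively.

## 3 Concluding Remarks

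We determined the minimax error of DE estimation on $\mathcal W_L$ for $d\ge2$, and the optimal bias of two plug-in families on $\mathcal P_L$, all up to absolute constants.

For fixed $d\ge2$, the rate in Theorem 1 is that of Han et al. (2020). What is new is the optimal dependence on $d$, together with the confidence bound. For $d=1$, their mean-square bound is smaller than ours.

For unrestricted estimators on $\mathcal P_L$, our bounds leave a gap of $\log^2(L/\rho)$. We have also not addressed the cost of computing (2) or its differentiability in the samples.

# Appendix

## A Bounding the Error

Since $n^2\ge n\log n=L^d\rho^{-(d+1)}$, the assumptions $L\ge1$ and $\rho\le c\le1$ imply
$$n\ge c^{-(d+1)/2},\qquad L\le n^2,\qquad\rho\ge1/n.\tag{4}$$
For small $c$, we thus have $d\le n$, $\sigma\ge1$ and $128\rho\le\varepsilon\le256\rho\le1$.

The map $\Pi f(x):=J^d\int K(x,y)f(y)\,dy$ is an orthogonal projection in $L^2(\mathcal X)$. For $p\in\mathcal W_L$, define
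$$q:=\Pi p,\qquad b(x):=J^d\int|K(x,y)|\,p(y)\,dy .$$
Theorem 1 follows from four lemmas.

**Lemma 4.** *Let $J\ge1$ be any integer and $\varepsilon=L/J$. Every $f\in H^1((0,1)^d)$ satisfies $\|f-\Pi f\|_2\le\|\nabla f\|_2/(J\sqrt d)$. Moreover,*
$$\|p-q\|_2\le\varepsilon,\qquad\Big\|\frac b{q_++\varepsilon}\Big\|_2\le2\sqrt d\,A,\qquad\|p\|_2^2\le1+dL^2 .$$

*Proof.* Let $f_j$ be the coefficients of $f$ in the orthonormal cosine basis of a cell $Q$. Integrate $\partial_if$ by parts against the basis functions whose $i$-th cosine is replaced by a sine. There are no boundary terms, so Bessel's inequality gives
$$\pi^2J^2\sum_j|j|^2f_j^2\le\int_Q|\nabla f|^2.\tag{5}$$
Indices omitted by $\Pi$ have $|j|^2\ge\sum_ij_i>d$. This proves the bounds on $f-\Pi f$ and $p-q$.

Let $\bar p$ be the cellwise average of $p$. By (5), $\|q-\bar p\|_2\le\sqrt d\,\varepsilon$. Also $b\le A\bar p\le A(q_++|q-\bar p|)$. Hence $b/(q_++\varepsilon)\le A(1+|q-\bar p|/\varepsilon)$, whose norm is at most $A(1+\sqrt d)$. The last claim follows from (5) with $J=1$. ∎

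**Lemma 5.** *We have $|\Phi'|\le8\log n$, and $\Phi'$ is $(4/\varepsilon)$-Lipschitz. For all $t,\Delta\in\mathbb R$,*
$$|\Phi(t+\Delta)-\Phi(t)-\Phi'(t)\Delta|\le\frac{22\,\Delta^2}{|t|+\varepsilon}.\tag{6}$$

*Proof.* Write $\varphi_a(t)=t\log(|t|+a)$, so that $\Phi(t)=\varphi_\varepsilon(t)-\varphi_{n^7}(t)+7t\log n$. Then
$$\varphi_a'(t)=\log(|t|+a)+\frac{|t|}{|t|+a},\qquad|\varphi_a''(t)|\le\frac2{|t|+a}\quad(t\ne0).$$
The first two claims follow, because the argument of the logarithm in $\Phi$ lies in $[1/n,n^7]$.

Put $u=|t|+a$. If $|\Delta|\le u/2$, the Taylor remainder of $\varphi_a$ is at most $2\Delta^2/u$. Otherwise, use
$$|\varphi_a'(t+s)-\varphi_a'(t)|\le1+\frac{|s|}u+\log_+\frac u{|t+s|}.$$
The last term has integral $2u$ over $\mathbb R$. The remainder is thus at most $|\Delta|+\Delta^2/(2u)+2u\le11\Delta^2/u$. Adding the bounds for $a=\varepsilon$ and $a=n^7$ gives (6). ∎

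**Lemma 6.** *We have $\big|\int_{\mathcal X}\Phi(q)+h(p)\big|\le28\varepsilon$.*

*Proof.* For $t\ge0$, we have $|\Phi(t)-t\log t|\le\varepsilon+t^2n^{-7}$. Lemma 4 and (4) then give $|\int\Phi(p)+h(p)|\le2\varepsilon$.

Now expand $\Phi(q)$ around $p$. By (6), the remainder integrates to at most $22\|p-q\|_2^2/\varepsilon\le22\varepsilon$ in absolute value. For the linear term, put $f=\Phi'(p)$. Then $\|\nabla f\|_2\le4\sqrt d\,L/\varepsilon$, so $\|f-\Pi f\|_2\le4$. Since $q-p$ is orthogonal to the range of $\Pi$,
$$\Big|\int f\,(q-p)\Big|=\Big|\int(f-\Pi f)(q-p)\Big|\le4\varepsilon.\qquad∎$$

**Lemma 7.** *Let $N_1,N_2$ be independent Poisson variables with means $\lambda_1,\lambda_2$. Put $t=\gamma(\lambda_1-\lambda_2)$ and $\tau=\gamma/\sigma^2$. Then*
$$|\mathbb E\,g(N_1,N_2)-\Phi(t)|\le C\,\frac{\tau\gamma(\lambda_1+\lambda_2)+\tau^2}{|t|+\varepsilon}.$$
*Increasing one argument of $g$ by one changes its value by at most $C\gamma e^{\sigma^2}\log n$.*

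*Proof.* Let $\xi_1,\xi_2$ be independent $\mathcal N(0,\frac12)$ variables. Both $\Gamma_{N_1}$ and $(\sqrt{\lambda_1}+\xi_1)^2$ have Laplace transform $(1+s)^{-1/2}e^{-\lambda_1s/(1+s)}$. This is the classical Poisson representation of the noncentral chi-square law.

The function $\tilde G$ is even in each variable. Comparing Fourier transforms shows that the convolution of $D$ with $\mathcal N(0,\frac12)$ is the density of $Z/\sigma$, where $Z\sim\zeta$. As $D$ is a Schwartz function and $G$ grows at most quadratically, Fubini's theorem gives
$$\mathbb E\,g(N_1,N_2)=\mathbb E\,\tilde G\big(\sqrt{\lambda_1}+\xi_1,\sqrt{\lambda_2}+\xi_2\big)=\mathbb E\,\Phi(t+\Delta).$$
Here, for independent $Z_1,Z_2\sim\zeta$,
$$\Delta=\frac{2\gamma}\sigma\big(\sqrt{\lambda_1}Z_1-\sqrt{\lambda_2}Z_2\big)+\tau(Z_1^2-Z_2^2).$$
We have $\mathbb E\Delta=0$ and $\mathbb E\Delta^2\le C(\tau\gamma(\lambda_1+\lambda_2)+\tau^2)$. So (6) proves the first claim.

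The transform $\hat D$ is supported on $[-\sigma,\sigma]$, and $|\hat D|+|\hat D''|\le C\sigma^2e^{\sigma^2/4}$. By Cauchy–Schwarz and Plancherel,
$$\int(1+|z|)|D(z)|\,dz\le C\|(1+z^2)D\|_{L^2(\mathbb R)}\le C\sigma^{5/2}e^{\sigma^2/4}\le Ce^{\sigma^2/2}.$$
Since $|\partial_1G(y)|\le16\gamma|y_1|\log n$, it follows that
$$|\partial_1\tilde G(y)|\le C\gamma e^{\sigma^2}(1+|y_1|)\log n .$$
Couple $\Gamma_{i+1}=\Gamma_i+E$, with $E$ an independent standard exponential variable. The integral of $1+y$ from $\sqrt{\Gamma_i}$ to $\sqrt{\Gamma_i+E}$ is at most $\sqrt E+E/2$, whose mean is at most $3/2$. This bounds $|g(i+1,j)-g(i,j)|$. The second argument is treated in the same way. ∎

*Proof of Theorem 1.* Extend the sample to an infinite i.i.d. sequence. Let $H_l$ be (2) computed from the first $l$ points, with all parameters unchanged. An added point affects only those $x$ in its own cell, and changes at most one of $N_\pm(x)$ by one. By Lemma 7, adding any point changes the estimate by at most
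$$\beta:=CJ^{-d}\gamma e^{\sigma^2}\log n=C\,8^dn^{\eta/2-1}\log n .$$

Let $R$ be an independent Poisson variable with mean $n$. With $R$ points, $N_+(x)$ and $N_-(x)$ are independent Poisson variables with means $\lambda_\pm=\frac nA\int K_\pm(x,y)p(y)\,dy$. Thus $\gamma(\lambda_+-\lambda_-)=q(x)$ and $\gamma(\lambda_++\lambda_-)=b(x)$. The choice of $J$ gives
$$\sqrt d\,A\tau=\frac{2\sqrt d\,64^dJ^d}{\eta\,n\log n}\le\frac{2\sqrt d\,2^{-d}\rho}\eta\le\frac\rho\eta .$$
Lemmas 4, 6 and 7 therefore yield
$$|\mathbb EH_R-h(p)|\le28\varepsilon+C\big(2\sqrt d\,A\tau+\tau^2/\varepsilon\big)\le C\rho/\eta^2 .$$

Next, $|\mathbb EH_R-\mathbb EH_n|\le\beta\,\mathbb E|R-n|\le\beta\sqrt n$. Replacing one point changes $H_n$ by at most $2\beta$. By McDiarmid's inequality, $|H_n-\mathbb EH_n|\le\beta\sqrt{2n\log(2/\delta)}$ with probability at least $1-\delta$. These two terms sum to at most $3\beta\sqrt{n\log(2/\delta)}$. Finally, (4) gives $3\beta\le n^{\eta-1}$ once $c$ is small enough in terms of $\eta$. ∎

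## B Bounding the Error from Below

Distances and balls in this section refer to the $\ell_1$ norm. Let $\chi(x):=\operatorname{dist}(x,\mathbb R^d\setminus\mathcal X)$. Then
$$\int\chi=\int_0^{1/2}(1-2s)^d\,ds=\frac1{2(d+1)}.$$
Every $p\in\mathcal P_L$ satisfies $p\le L\chi$, so $\mathcal P_L$ is empty for $L<2(d+1)$. Define
$$p_0(x):=8(d+1)\,\chi(4x_1,x_2,\dots,x_d),\qquad\mathcal U:=[\tfrac12,1]\times[0,1]^{d-1}.$$
For $L\ge64(d+1)$, the density $p_0$ belongs to $\mathcal P_{L/2}$. It is bounded by $4(d+1)$ and vanishes for $x_1\ge\frac14$.

**Lemma 8.** *For $0<t\le\frac1{4(d+1)}$, there are finitely many $(1/t)$-Lipschitz functions $\psi_j:\mathbb R^d\to[0,1]$ such that the sets $S_j=\{\psi_j>0\}$ are disjoint subsets of $\mathcal U$, and*
$$|S_j|\le(17t)^d,\qquad\sum_j\int\psi_j\ge\frac1{4e}.$$

*Proof.* Start with $R_0=[\frac12+t,1-t]\times[t,1-t]^{d-1}$. Its volume is at least $\frac12(1-2(d+1)t)\ge\frac14$.

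Suppose $|R_{j-1}|>0$. We have $\int|R_{j-1}\cap B(z,s)|\,dz=|R_{j-1}|\,|B(0,s)|$ and $(1+1/d)^d<e$. Hence some $z_j$ satisfies
$$e\,|R_{j-1}\cap B(z_j,2dt)|>|R_{j-1}\cap B(z_j,(2d+2)t)| .$$
Set $Q_j=R_{j-1}\cap B(z_j,2dt)$ and $R_j=R_{j-1}\setminus B(z_j,(2d+2)t)$.

The sets $Q_j$ are nonempty and at mutual distance at least $2t$. The process therefore ends after finitely many steps with a null set remaining, and $\sum_j|Q_j|\ge|R_0|/e$.

Take $\psi_j=(1-\operatorname{dist}(\cdot,Q_j)/t)_+$. The sets $S_j$ are disjoint, and $S_j\subset\mathcal U\cap B(z_j,3dt)$. This ball has volume $(6dt)^d/d!\le(6et)^d$. ∎

For $a>0$ and $\theta_j\ge0$, put
$$m_j:=a\int\psi_j,\qquad Z_\theta:=1+\sum_jm_j\theta_j,\qquad p_\theta:=\frac1{Z_\theta}\Big(p_0+a\sum_j\theta_j\psi_j\Big).\tag{7}$$
Then $m_j\le a|S_j|$ and $a/(4e)\le\sum_jm_j\le a$. Since the summands are positive on disjoint sets, bounding the partial derivatives almost everywhere gives
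$$a\max_j\theta_j\le Lt\ \Rightarrow\ p_\theta\in\mathcal P_L,\qquad a^2\sum_j\theta_j^2|S_j|\le\frac{L^2t^2}2\ \Rightarrow\ p_\theta\in\mathcal W_L.\tag{8}$$

Han et al. (2020) obtain priors of the following kind by duality. We give an explicit construction.

**Lemma 9.** *For each integer $k\ge1$, there are probability measures $\nu_0,\nu_1$ on $[0,k^2]$ with equal moments up to order $k$, second moments at most $C$, and $|\int x\log x\,d(\nu_0-\nu_1)|\ge c$.*

*Proof.* Let $T(x)=T_k(1-2x/k^2)$, where $T_k$ is the Chebyshev polynomial, so that $T(k^2\sin^2u)=\cos2ku$. Its zeros $x_i=k^2\sin^2\frac{(2i-1)\pi}{4k}$, $1\le i\le k$, satisfy
$$x_i\ge(2i-1)^2/4,\qquad|T'(x_i)|\ge x_i^{-1/2}.$$
On $[0,\frac18]$ we have $T\ge\cos(\pi/\sqrt8)>0.4$. Define
$$\omega(x):=T(x)\prod_{l=0}^3\Big(x-\frac l{24}\Big),\qquad\nu:=\sum_{x:\,\omega(x)=0}\frac{\delta_x}{\omega'(x)} .$$
The measure $\nu$ is a divided difference on $k+4$ nodes, so it annihilates polynomials of degree at most $k+2$. The weights of the four small nodes are bounded, and the weight at $0$ has modulus $24^3/6$. Also $|1/\omega'(x_i)|\le16x_i^{-7/2}$. Consequently,
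$$1\le\int d|\nu|\le\int(1+x^2)\,d|\nu|\le C .$$

Partial fractions give $\int(x+s)^{-1}d\nu(x)=-1/\omega(-s)$. Since $x\log x=\int_0^\infty\big(\frac x{1+s}-1+\frac s{x+s}\big)ds$, we get
$$\int x\log x\,d\nu=-\int_0^\infty\frac{s\,ds}{\omega(-s)}.$$
Here $\omega(-s)>0$ for $s>0$. For $s\le1$, we have $T(-s)=\cosh(2k\operatorname{arsinh}(\sqrt s/k))\le\cosh2$, so $\omega(-s)\le C$. The integral thus has modulus at least $c$. The positive and negative parts of $\nu$ have equal mass, and normalizing them gives $\nu_0$ and $\nu_1$. ∎

*Proof of Theorem 2.* By (4), decreasing $c$ makes $n$ larger than any given absolute constant. Set
$$t=\frac\rho{50L},\qquad v=(17t)^d,\qquad k=\Big\lceil\frac{3\log n}d\Big\rceil .$$
Since $L/\rho=(Ln\log n)^{1/(d+1)}$, we have $v\le n^{-1/2}$ and $k\le\min\{4\log n,\,7\log(L/\rho)\}$.

Under hypothesis $i\in\{0,1\}$, draw the $\theta_j$ in (7) independently from $\nu_i$. For $\mathcal P_L$, take $a=Lt/k^2$. For $\mathcal W_L$, take $a=c_1Lt$ with a small absolute $c_1\le1$. By (8) and Markov's inequality, $p_\theta$ lies in the relevant class with probability at least $0.99$. It suffices to prove a lower bound of order $a$ in both cases.

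**The hypotheses are close.** Observe a Poisson process with intensity $2nZ_\theta p_\theta$. Its restrictions to the sets $S_j$ and to their complement are independent. Given the counts in the $S_j$, its law does not depend on $\theta$. The $j$-th count has conditional mean at most $\mu_j:=2nm_jk^2$, and
$$\frac{2e\mu_j}k\le4e\,navk\le\frac{16e}{50}\Big(\frac{17}{50}\Big)^d\le e^{-d}.$$
As in Wu & Yang (2016), expand the Poisson probabilities in powers of the mean. Terms of degree at most $k$ agree under the two hypotheses. The total variation distance between the two laws of the $j$-th count is therefore at most
$$\frac12\sum_{l>k}\frac{(2\mu_j)^l}{l!}\le\mu_j\sum_{l\ge k}\Big(\frac{2e\mu_j}k\Big)^l\le2\mu_jn^{-3}.$$
Summing over $j$, the two laws of the process are within $4k^2/n^2\le0.01$ in total variation.

**The entropies are separated.** We have
$$h(p_\theta)=F(Z_\theta,V,W),\qquad F(Z,V,W):=\log Z+\frac{h(p_0)-V-W}Z,$$
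where
$$V=\sum_j\theta_j\int a\psi_j\log(a\psi_j),\qquad W=\sum_jm_j\theta_j\log\theta_j .$$
By (4), $|h(p_0)|\le\log(4(d+1))\le C\log n$ and $|\int a\psi_j\log(a\psi_j)|\le Ca|S_j|\log n$. Since $\sum_j|S_j|^2\le v$, each of $Z_\theta,V,W$ has variance at most $Ca^2v\log^2n$.

The gradient of $F$ is $O(\log n)$ on $\{Z\ge1,\ |V|+|W|\le C\log n\}$. Let $h_i$ be the value of $F$ at the three means under hypothesis $i$. By Chebyshev's inequality, with probability at least $0.99$,
$$|h(p_\theta)-h_i|\le Ca\,n^{-1/4}\log^2n.\tag{9}$$
The means of $Z_\theta$ and $V$ do not depend on $i$, and $\mathbb EZ_\theta\le C$. Lemma 9 therefore gives $|h_0-h_1|\ge c_2a$. For large $n$, the right side of (9) is at most $c_2a/4$.

**Reduction to testing.** Suppose that $\mathrm P\{|\tilde h-h(p)|\ge c_2a/4\}<1/3$ throughout the class. With probability at least $0.99$, the process has at least $n$ points. Given $\theta$, a random selection of $n$ of them is then i.i.d. from $p_\theta$. Apply $\tilde h$ to these points and choose the nearer of $h_0,h_1$. Each error probability of this test is at most $1/3+0.03$. But the two must sum to at least $0.99$, a contradiction. ∎

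## C Bounding the Bias of Plug-in Estimators

**Lemma 10.** *Let $\hat q(x)=\frac1M\sum_i\mathcal K(x,X_i')$, where $|\mathcal K|\le\gamma M$. Put $q=\mathbb E\hat q$ and $b(x)=\int|\mathcal K(x,y)|p(y)\,dy$. Suppose that*
$$\|p-q\|_2\le\varepsilon,\qquad\gamma\le\varepsilon,\qquad\gamma\,\|b/(q_++\varepsilon)\|_2\le\varepsilon .$$
*Then $\tilde p=\hat q_++\varepsilon$ satisfies $\mathbb E\int_{\mathcal X}\big(p\log(p/\tilde p)-p+\tilde p\big)\le68\varepsilon$.*

*Proof.* Since $\log s\le s-1$, the integrand is at most $(p-\tilde p)^2/\tilde p$. Put $u=q_++\varepsilon$ and $\Delta=\hat q-q$. Then $|\tilde p-u|\le|\Delta|$ and $\|p-u\|_2\le2\varepsilon$. Distinguishing whether $|\Delta|\le u/2$, we get
$$\frac1{\tilde p}\le\frac2u+\frac{4\Delta^2}{u^2\varepsilon}.$$
Independence gives $\mathbb E\Delta^2\le\gamma b$ and $\mathbb E\Delta^4\le3\gamma^2b^2+4\gamma^3b$. Hence
$$\mathbb E\frac{(p-\tilde p)^2}{\tilde p}\le\frac{2(p-u)^2}\varepsilon+\frac{4\gamma b}u+\frac{24\gamma^2b^2+32\gamma^3b}{u^2\varepsilon}.$$
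The right side integrates to at most $(8+4+24+32)\varepsilon$. ∎

*Proof of Theorem 3.*

**Upper bound in (i).** Take $J=\lfloor L/(128r)\rfloor$, $\varepsilon=L/J\le256r$, $\mathcal K=J^dK$ and $\gamma=AJ^d/M$. Then $2\sqrt d\,A\gamma\le2\sqrt d\,2^{-d}r\le\varepsilon$, so Lemma 4 verifies the hypotheses of Lemma 10. Let $\hat p=\tilde p\,\mathbf 1_{\mathcal X}/\int_{\mathcal X}\tilde p$. Since $\log\int_{\mathcal X}\tilde p\le\int_{\mathcal X}\tilde p-1$, its bias is at most $68\varepsilon$.

**Upper bound in (ii).** Let $\kappa$ be uniform on $[-w/2,w/2]^d$ with $w=r/L$, and put $\varepsilon=\sqrt d\,r$. For $Y\sim\kappa$, we have $|1-\hat\kappa(\xi)|\le\mathbb E|\xi\cdot Y|\le w|\xi|$. Plancherel's theorem gives $\|p-p*\kappa\|_2\le\varepsilon$.

Lemma 10 applies with $\mathcal K(x,y)=\kappa(x-y)$, $b=q$ and $\gamma=1/(Mw^d)=r$. For $\alpha=\varepsilon/(1+\varepsilon)$, the estimator (1) equals $\tilde p/(1+\varepsilon)$ on $\mathcal X$. Its bias is at most
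$$68\varepsilon+\int_{\mathcal X}(p-q)-\varepsilon+\log(1+\varepsilon)\le69\varepsilon .$$

In both constructions, $\varepsilon\le\tilde p\le(1+M)\varepsilon$ on $\mathcal X$. Given $\hat p$, the entropy estimate therefore has standard deviation at most $\log(1+M)/\sqrt N$. Its conditional bias is nonnegative, so the last sentence of the theorem follows.

For the lower bounds, we use $\mathrm D_{\rm KL}(p\|p')\ge\int(\sqrt p-\sqrt{p'})^2$.

**Lower bound in (i).** We apply Assouad's argument to (7), with $t=r/(50L)$, $a=Lt$ and $\theta_j\in\{0,1\}$. Then $p_\theta\in\mathcal P_L$, $Z_\theta\le2$ and $Mm_j\le1/50$.

Let $\theta,\theta'$ differ only in coordinate $j$. The laws of $M$ samples from $p_\theta$ and $p_{\theta'}$ are within $Mm_j\le\frac12$ in total variation. The losses $\ell_j(\theta)=\int_{S_j}(\sqrt{\hat p}-\sqrt{p_\theta})^2$ satisfy $\ell_j(\theta)+\ell_j(\theta')\ge m_j/4$. Therefore
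$$\mathbb E_\theta\,\ell_j(\theta)+\mathbb E_{\theta'}\,\ell_j(\theta')\ge m_j/8 .$$
Averaging over $\theta$ and summing over $j$, some $p_\theta$ has bias at least $\sum_jm_j/16\ge cr$.

**Lower bound in (ii).** Put $\varepsilon=\frac1{100}\min\{1,\sqrt d\,r\}$, $t=4\varepsilon/L$ and $z_0=(\frac14,0,\dots,0)$. Let $\psi=\min\{1,p_0(\cdot-2z_0)\}$. This function is $(L/2)$-Lipschitz, and
$$\|\psi\|_2^2\ge|\{p_0\ge1\}|=\frac14\Big(1-\frac1{4(d+1)}\Big)^d\ge\frac3{16}.$$
The functions $\psi$ and $\psi(\cdot-z_0)$ are positive on disjoint subsets of $\mathcal U$. Call their sum $\Psi$, and define
$$p_*:=\Big(1-\varepsilon\int\Psi\Big)p_0+\varepsilon\Psi\ \in\mathcal P_L .$$
Let $\mathcal B$ be the centered Euclidean ball of radius $2t$, and put $\mu=(1-\alpha)\int_{\mathcal B}\kappa$.

*Case $\mu>1/2$.* Take $p=p_*$, and let $M_1$ count the samples in $\mathcal U$. Then $\mathbb EM_1\ge3M\varepsilon/8$. Let $S$ be the union of the balls $X_i'+\mathcal B$ over these samples. Since $2t<\frac14$, we have $p\le\varepsilon$ on $S$.

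The Euclidean unit ball has volume at most $(2\pi e/d)^{d/2}$, so
$$M\varepsilon|\mathcal B|\le M\varepsilon\Big(\frac{34\varepsilon}{\sqrt d\,L}\Big)^d\le\frac{\sqrt d}{100}(0.34)^d\le\frac18 .$$
Thus $\int_Sp\le M_1/(8M)$, whereas $\int_S\hat p\ge M_1/(2M)$. It follows that
$$\mathrm D_{\rm KL}(p\|\hat p)\ge\Big(\sqrt{\textstyle\int_S\hat p}-\sqrt{\textstyle\int_Sp}\Big)^2\ge\frac{M_1}{8M}.$$
The bias is at least $3\varepsilon/64$.

*Case $\mu\le1/2$.* Let $\vartheta$ be uniform on $[0,2\pi]$. Independently, let $\xi\in\mathbb R^d$ have i.i.d. coordinates, each a sum of two independent uniform variables on $[-1/t,1/t]$. Define
$$f_0(x)=\psi(x)\cos(\xi\cdot x+\vartheta),\qquad f=f_0-f_0(\cdot-z_0),\qquad p=p_*+\varepsilon f .$$
Then $|f|\le\Psi\le1$ and $\int f=0$. On $\mathcal U$, the partial derivatives of $p$ are bounded by $\varepsilon(L+2/t)\le L$. Hence $p\in\mathcal P_L$.

The inequality $(\sin u/u)^2\le(1+u^2/3)^{-1}$ gives
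$$0\le s(z):=\mathbb E\cos(\xi\cdot z)=\prod_i\Big(\frac{\sin(z_i/t)}{z_i/t}\Big)^2\le\Big(1+\frac{|z|^2}{3t^2}\Big)^{-1}.$$
So $s\le\frac12$ outside $\mathcal B$, and $(1-\alpha)\int s\kappa\le\mu+\frac{1-\mu}2\le\frac34$.

Put $R_0(z)=\frac12s(z)\int\psi(x)\psi(x-z)\,dx\ge0$. Averaging over $(\xi,\vartheta)$ gives
$$R(z):=\mathbb E\int f(x)f(x-z)\,dx=2R_0(z)-R_0(z+z_0)-R_0(z-z_0).$$
Thus $R(0)=\|\psi\|_2^2$ and $R(z)\le s(z)\|\psi\|_2^2$.

Let $\bar p=\alpha\mathbf 1_{\mathcal X}+(1-\alpha)\,p*\kappa$ be the mean of $\hat p$ over the samples. Since $\mathbb Ef=0$ pointwise,
$$\mathbb E\int f\,(p-\bar p)=\varepsilon\Big(R(0)-(1-\alpha)\int R\kappa\Big)\ge\frac\varepsilon4\|\psi\|_2^2\ge\frac{3\varepsilon}{64}.$$
Fix $(\xi,\vartheta)$ for which the integral is at least this large, and let $H^2=\int(\sqrt p-\sqrt{\bar p})^2$. As $\int_{\mathcal U}p\le\varepsilon$, Cauchy–Schwarz gives
$$\frac{3\varepsilon}{64}\le\int_{\mathcal U}|p-\bar p|\le H\,(2\sqrt\varepsilon+H).$$
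Hence $H^2\ge c\varepsilon$. By Jensen's inequality, $\operatorname{Bias}(\hat p;p)\ge\mathrm D_{\rm KL}(p\|\bar p)\ge H^2\ge c\varepsilon$. ∎
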